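# Exact Rate and Latency Limits of Identical Smooth Diffusive Observers for Cooperative Output Regulation over Uncertain Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much sampled communication a distributed observer needs. The followers synchronously broadcast $R$ noise-free real numbers per unit time, which are usable after a latency $\tau$. They run identical, continuously differentiable, diffusive protocols with arbitrary memory and time variation. The graph is a fixed but unknown member of a family of directed graphs. The eigenvalues of the grounded Laplacians are assumed to be bounded, bounded away from zero, and regular in a sense of logarithmic capacity. Let $\gamma$ be the Green's function of this set of eigenvalues, evaluated at zero. We prove that the estimation error can be made exponentially stable, with an exponent common to the family, if and only if
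$$H<\gamma R\qquad\text{and}\qquad \tau\chi_1<\gamma .$$
Here $H$ is the entropy of the exosystem and $\chi_1$ is its largest Lyapunov exponent. The best decay exponent is also found. For linear exosystems the convergence is global, and it yields cooperative output regulation of heterogeneous subsystems under the standard assumptions. For smooth nonlinear exosystems on compact invariant sets, the same law holds for local convergence, with $H$ the maximal volume growth rate.

## I. Introduction

In cooperative output regulation, a group of subsystems must track references and reject disturbances produced by an exosystem that only some of them can measure. The usual solution [2] gives each subsystem a distributed observer, which estimates the exogenous signal from the messages of its neighbors. Once the estimates converge, each subsystem can solve its own regulation problem. All the communication is therefore spent on the observer.

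Much effort has gone into reducing what this observer must know and transmit. Li, Chen, and Ding [1] used adaptive gains to remove the need for Laplacian eigenvalues on directed graphs. For undirected graphs they also lowered the communication cost by exchanging only outputs of the estimates. Both designs communicate continuously. With sampled communication, the instability of the dynamics competes with the spread of the Laplacian eigenvalues. For the dual problem of consensus of single-input agents, You and Xie [3] found the exact condition for a static gain on undirected graphs. A dynamic filter weakens that condition [4]. Directed graphs are treated by Riccati designs in [5], and delays in [6]. Discrete-time observers with particular time-invariant structures are studied in the recent works [7], [8].

These works leave open how many numbers per unit time are really needed, and how this amount depends on what is known about the graph. Their thresholds belong to particular linear time-invariant architectures. With several channels, the conditions based on the Mahler measure are in general only sufficient. To our knowledge, no exact limit has been obtained that covers several channels, time-varying protocols, general sets of eigenvalues, or nonlinear exosystems.

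This paper gives such a limit for identical, differentiable, diffusive protocols on graph families satisfying Assumption 1 below. The graph family enters through a single number $\gamma$, and the infimal rate is $H/\gamma$, provided that the latency satisfies $\tau\chi_1<\gamma$. Theorem 1 shows that no protocol of this class does better. Theorem 2 approaches the limit by a linear periodic protocol. Under an observability condition, this protocol needs only the sampled output of the exosystem. Theorem 4 shows that time-invariant protocols suffice when the latency is one step, the sampled exosystem is cyclic, and the closed set of eigenvalues is connected.

The last part of the paper treats nonlinear exosystems, including chaotic ones, for which the same limit is proved for local convergence.

The result has the form of the data-rate theorems [9]–[11], although no signal is quantized or noisy. A real number has finite value here because the graph that mixes it is unknown. The role of Green's functions in polynomial iterations is classical [12], and Chebyshev acceleration of consensus appears in [13]. Decomposing the linearized network by Laplacian eigenvalues is the master stability method [14]. The new ingredients are a degree bound on the minors of the error map and the constructions that match it.

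## II. Cooperative Output Regulation of Linear Multi-Agent Systems with Sampled Communication

### A. Problem Statement

Consider $N$ heterogeneous subsystems and an exosystem,
$$\dot x_i=A_ix_i+B_iu_i+E_iv,\qquad e_i=C_ix_i+D_iv,\tag{1}$$
$$\dot v=Sv,\qquad y_v=Fv,\qquad v\in\mathbf R^q,\quad y_v\in\mathbf R^l.\tag{2}$$
As in [1], followers $1,\dots,M$ are *informed*: they measure $y_v$ and have no neighbors. The others are *uninformed*. The communication graph has weights $a_{ij}\ge0$ with $a_{ii}=0$, and each uninformed follower is reachable from an informed one. Let $\mathcal L_1$ be the block of the Laplacian indexed by the uninformed followers. Its eigenvalues have positive real parts.

The designer knows only that the graph belongs to a family $\mathfrak G$, whose members may have different sizes. Let $\Lambda$ be the union of the spectra of their matrices $\mathcal L_1$, and let $K$ be the closure of $\Lambda$. We write $\operatorname{cap}$ for inner logarithmic capacity.

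*Assumption 1:* The set $K$ is bounded, $0\notin K$, and $\operatorname{cap}\Lambda=\operatorname{cap}K>0$.

Let $D$ be the component of $(\mathbf C\cup\{\infty\})\setminus K$ that contains $\infty$. It contains $(-\infty,0]$. Let $g$ be its Green's function with pole at $\infty$, and put
$$\gamma=g(0)\in(0,\infty).$$

Two families serve as examples. For $0<r<1$, let $\mathfrak D_r$ consist of the graphs in which $\sum_ja_{ij}=1$ for each uninformed $i$ and $I-\mathcal L_1$ has spectral radius at most $r$. Let $\mathfrak U_r$ consist of its members with symmetric $\mathcal L_1$.

For $\mathfrak U_r$, graphs with two uninformed followers show that $\Lambda=[1-r,1+r]$. For $\mathfrak D_r$, take $I-\mathcal L_1$ to be $r$ times a convex combination of the first $n$ powers of the cyclic shift of size $2n$. The eigenvalues so obtained cover a regular $n$-gon of radius $r$, so $\Lambda$ contains the open disc $|1-\lambda|<r$. Both families therefore satisfy Assumption 1, and
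$$\gamma(\mathfrak D_r)=\log(1/r),\qquad \gamma(\mathfrak U_r)=\operatorname{arccosh}(1/r).\tag{3}$$

**Lemma 1.** *Suppose that Assumption 1 holds.*

*(a) For each $\gamma'\in(0,\gamma)$ there are $b\ge1$ and real polynomials $p_m$, $m\ge0$, with $\deg p_m\le m$, $p_m(0)=1$, and $|p_m|\le be^{-\gamma'm}$ on $K$.*

*(b) Let $\mathcal P$ be a family of polynomials that is bounded at each point of $\Lambda$. For each $\varepsilon>0$ there is $b$ such that $|p(0)|\le be^{(\gamma+\varepsilon)\deg p}$ for all $p\in\mathcal P$.*

*Proof.* We use the following facts [15, Ch. 5]. Capacity is continuous along increasing unions of Borel sets. If $K'$ is compact with positive capacity and Green's function $g'$, then $g'(z)=\log|z|-\log\operatorname{cap}K'+o(1)$ at infinity. In the unbounded component of its complement, every polynomial satisfies Bernstein's inequality
$$|p(z)|\le e^{g'(z)\deg p}\max_{K'}|p|.$$
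In that component, the Fekete polynomials $f_m$ of degree $m$ satisfy $(|f_m(z)|/\max_{K'}|f_m|)^{1/m}\to e^{g'(z)}$.

For (a), normalize the Fekete polynomials of $K$ at zero and take real parts of the coefficients. This does not increase the maximum on $K$, because $K$ is symmetric about the real axis.

For (b), let $K_m=\{\lambda\in K:|p(\lambda)|\le m\text{ for all }p\in\mathcal P\}$. These compact sets increase and their union contains $\Lambda$, so $\operatorname{cap}K_m\to\operatorname{cap}K$. For large $m$, let $g_m$ be the Green's function associated with $K_m$. The difference $g_m-g$ is nonnegative and harmonic on $D$. Its value at infinity is $\log(\operatorname{cap}K/\operatorname{cap}K_m)$, which tends to zero. Harnack's inequality gives $g_m(0)\to\gamma$. Choose $m$ with $g_m(0)\le\gamma+\varepsilon$ and apply Bernstein's inequality on $K_m$. ∎

At time $kh$, each follower broadcasts a message $\mu_i(k)\in\mathbf R^\ell$. An uninformed follower obtains
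$$\zeta_i(k)=\sum_{j=1}^Na_{ij}\big(\mu_i(k)-\mu_j(k)\big)$$
and can use it from step $k+d$ on, where $d\ge1$. The *rate* is $R=\ell/h$ and the *latency* is $\tau=dh$. Write $\Phi_k=e^{Skh}$.

A *protocol* is a sequence of continuously differentiable maps $\mathcal M_k,\mathcal N_k$, the same for all uninformed followers and all graphs. They produce the message and the estimate $\xi_i(k)$ of $v(kh)$:
$$\begin{aligned}\mu_i(k)&=\mathcal M_k\big(\xi_i(0),\zeta_i(0),\dots,\zeta_i(k-d)\big),\\ \xi_i(k)&=\mathcal N_k\big(\xi_i(0),\zeta_i(0),\dots,\zeta_i(k-d)\big).\end{aligned}\tag{4}$$
The protocol is required to be *diffusive*. This means that $\mathcal N_k(x,0,\dots,0)=\Phi_kx$ and that the informed followers send $\mathcal M_k(v(0),0,\dots,0)$. Thus correct estimates remain correct. For now the informed followers are granted exact knowledge of $v$. Their local observers are restored in Theorem 3.

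Let $\bar\xi(k)$ stack the errors $\xi_i(k)-v(kh)$ of the uninformed followers.

*Definition 1:* A protocol has *exponent* $\alpha\ge0$ if, for each graph in $\mathfrak G$, there are $c,\delta>0$ such that
$$\|\bar\xi(k)\|\le ce^{-\alpha kh}\|\bar\xi(0)\|\tag{5}$$
for all $k$, all $v(0)$, and all $\|\bar\xi(0)\|\le\delta$.

**Remark 1.** The class (4) contains static and dynamic linear observers, time-varying gains, and multiplexed messages. It also contains sampled versions of the adaptive observers of [1] with common parameters and a common initial gain. The constants $c$ and $\delta$ may depend on the graph in any way.

Let $\omega_j(X)$ be the product of the $j$ largest singular values of $X$. It is the norm of the matrix of $j\times j$ minors of $X$. Define
$$\chi_j=\lim_{t\to\infty}\frac1t\log\omega_j(e^{St}),\qquad H=\max\{0,\chi_1,\dots,\chi_q\}.\tag{6}$$
Thus $\chi_j$ is the sum of the $j$ largest real parts of the eigenvalues of $S$, and $H$ is the sum of the positive ones. The optimal exponent will be shown to be
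$$\alpha^*=\min_{1\le j\le q}\ \frac{\gamma\min\{j/\tau,\,R\}-\chi_j}{j}.\tag{7}$$
Since $\chi_j\le j\chi_1$, we have $\alpha^*>0$ if and only if
$$H<\gamma R\qquad\text{and}\qquad\tau\chi_1<\gamma.\tag{8}$$

### B. A Limit on All Protocols

**Theorem 1.** *Suppose that Assumption 1 holds. If a protocol (4) has exponent $\alpha$, then $\alpha\le\alpha^*$.*

*Proof.* If $\bar\xi(0)=0$, induction shows that all followers send the same messages. Hence $\zeta_i\equiv0$ and $\bar\xi\equiv0$. Along this solution, all uninformed followers have the same linearization.

Fix $k\ge1$, and use bold symbols for signals stacked over steps $0,\dots,k-1$. The linearized equations are
$$\delta\boldsymbol\mu_i=\mathbf G\bar\xi_i(0)+\mathbf M\,\delta\boldsymbol\zeta_i,\qquad \delta\xi_i(k)=\Phi_k\bar\xi_i(0)+\mathbf N\,\delta\boldsymbol\zeta_i,\qquad \delta\boldsymbol\zeta=(\mathcal L_1\otimes I)\,\delta\boldsymbol\mu .$$
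The matrix $\mathbf M$ has size $k\ell$ and delays by at least $d$ steps, so $\mathbf M^{\lceil k/d\rceil}=0$.

Let $\mathcal L_1w=\lambda w$ with $w\ne0$. The Jacobian of $\bar\xi(0)\mapsto\bar\xi(k)$ sends $w\otimes x$ to $w\otimes Z_k(\lambda)x$, where
$$Z_k(\lambda)=\Phi_k+\lambda\mathbf N(I-\lambda\mathbf M)^{-1}\mathbf G.$$
This matrix polynomial does not depend on the graph, and $Z_k(0)=\Phi_k$. By (5),
$$\sup_k\,e^{\alpha kh}\|Z_k(\lambda)\|<\infty\qquad\text{for each }\lambda\in\Lambda.\tag{9}$$

We claim that every $j\times j$ minor of $Z_k$ has degree at most
$$m_j(k)=\min\{j\lceil k/d\rceil,\ k\ell\}.$$
The first bound holds because each entry has degree at most $\lceil k/d\rceil$. For the second, let primes denote restriction to the chosen rows and columns. Since $\det(I-\lambda\mathbf M)=1$, the minor equals
$$\det\begin{bmatrix}I-\lambda\mathbf M&\mathbf G'\\-\lambda\mathbf N'&\Phi_k'\end{bmatrix}.$$
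Only the first $k\ell$ columns depend on $\lambda$, and they are affine in it. This proves the claim.

Let $\mathcal P$ consist of all $j\times j$ minors of all the matrices $e^{\alpha kh}Z_k$. By (9), this family is bounded at each point of $\Lambda$. Lemma 1(b) gives a constant $b'$ such that
$$e^{j\alpha kh}\,\omega_j(\Phi_k)\le b'e^{(\gamma+\varepsilon)m_j(k)}\qquad\text{for all }k.$$
Take logarithms, divide by $kh$, and let $k\to\infty$ and then $\varepsilon\to0$. We obtain $j\alpha+\chi_j\le\gamma\min\{j/\tau,R\}$ for every $j$. ∎

**Corollary 1.** *Suppose that $S$ has an eigenvalue with positive real part. For any $h$, $\ell$, and $d$, no protocol (4) satisfies (5), even with $\alpha=0$, on all graphs of $\bigcup_{r<1}\mathfrak U_r$.*

*Proof.* By (3), $\gamma(\mathfrak U_r)\to0$ as $r\to1$. Hence $\alpha^*<0$ for $r$ near one. ∎

**Remark 2.** For such an exosystem, a protocol (4) cannot be both fully distributed and exponentially stable at any finite rate. The analogous fact for static gains in continuous time appears in [20]. There is no conflict with [1], which uses continuous communication and asks only for asymptotic convergence. When a small spectral gap $\epsilon=1-r$ is known, the threshold $H/\gamma$ is asymptotic to $H/\epsilon$ for directed graphs and to $H/\sqrt{2\epsilon}$ for undirected ones.

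**Remark 3.** For linear periodic protocols of finite order, the condition $\operatorname{cap}\Lambda=\operatorname{cap}K$ is unnecessary. Let $n$ be the period. For $\lambda\in\Lambda$, (9) implies that the sequence $Z_{kn}(\lambda)$ obeys a monic linear recurrence of fixed order whose roots have modulus at most $e^{-\alpha nh}$. This property passes to limits in $\lambda$. Hence (9) holds on all of $K$, along multiples of $n$, with any smaller exponent. The proof then applies with $K$ in place of $\Lambda$.

This covers families in which every uninformed follower has exactly two neighbors of weight $1/2$, so that local weights reveal nothing. For example, arrange $n'$ layers of two followers in a ring. In $m\ge1$ layers, both followers listen to an informed follower and to one member of the preceding layer. In the other layers, they listen to both members of the preceding layer. Then $I-\mathcal L_1$ has spectral radius $2^{-m/n'}$, and all roots of $z^{n'}=2^{-m}$ are eigenvalues. For $r>1/2$, the graphs of this kind in $\mathfrak D_r$ already give $\gamma=\log(1/r)$.

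### C. Distributed Periodic Controller Design

We divide time into frames of $n$ steps. In the first $\nu$ steps of a frame, each follower learns its relative estimation error. The remaining steps are shared among the singular directions of $\Phi_n$, according to how much each direction expands.

A *slot* is a pair formed by a step $s$, with $\nu+d\le s\le n-d$, and one of the $\ell$ entries of the message. A *plan* consists of an orthogonal matrix $V=[V_1,\dots,V_q]$ and $q$ disjoint sets of slots, of sizes $n_1,\dots,n_q$. Within each set, the steps must differ by at least $d$. With $p_m$ from Lemma 1(a), the polynomial of the plan is
$$Y(\lambda)=V\operatorname{diag}\big(p_{n_1}(\lambda),\dots,p_{n_q}(\lambda)\big)V^T.$$

**Lemma 2.** *Suppose that Assumption 1 holds, and fix $\nu\ge1$ and $\beta<\alpha^*$. For a suitable $\gamma'$ and all large $n$, there is a plan with*
$$\|\Phi_nY(\lambda)\|\le e^{-\beta nh}\qquad\text{for all }\lambda\in K.\tag{10}$$

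*Proof.* By (7), there are $\gamma'\in(0,\gamma)$ and $\vartheta\in(0,1)$ such that $\chi_j+j\beta<\vartheta\gamma'\min\{j/\tau,R\}$ for all $j$. Hence, for large $n$,
$$\log\omega_j(\Phi_n)+j\beta nh\le\vartheta\gamma'n\min\{j/d,\ell\},\qquad j=1,\dots,q.\tag{11}$$
Take a singular value decomposition $\Phi_n=U\operatorname{diag}(\sigma_j)V^T$ with $\sigma_1\ge\dots\ge\sigma_q$, and put
$$n_j=\max\Big\{0,\ \Big\lceil\frac{\log(b\sigma_j)+\beta nh}{\gamma'}\Big\rceil\Big\}.$$
Then $\sigma_j|p_{n_j}|\le e^{-\beta nh}$ on $K$, which is (10).

The $n_j$ are nonincreasing in $j$. Apply (11) with $j=1$, and with $j$ equal to the number of positive $n_j$. With $c_0=1+(\log b)/\gamma'$, this gives
$$\max_jn_j\le\vartheta n/d+c_0,\qquad\sum_jn_j\le\vartheta n\ell+qc_0.$$

It remains to assign the slots, for which we use McNaughton's wrap-around rule [16]. Let $T=\lfloor(n-\nu-d)/d\rfloor-1$. For each message entry and each $s_0\in\{0,\dots,d-1\}$, form a *track* of $T$ slots at the steps $\nu+d+s_0+\kappa d$, $0\le\kappa<T$. For large $n$, we have $n_j\le T-1$ and $\sum_jn_j\le d\ell T$.

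List the $d\ell$ tracks one after another and cut off consecutive runs of lengths $n_1,\dots,n_q$. Slots on one track are at least $d$ steps apart. A run that meets two tracks uses the last positions of one and the first positions of the next. Since its length is at most $T-1$, these two groups of positions differ by at least two. Their steps therefore differ by at least $2d-(d-1)>d$. ∎

**Theorem 2.** *Suppose that Assumption 1 holds and $0<\alpha<\alpha^*$. There is a linear periodic protocol of finite order with exponent $\alpha$, and (5) holds for all initial errors. If $\ell=l$ and $(e^{Sh},F)$ is observable, the protocol can be chosen so that the informed followers simply broadcast $y_v(kh)$.*

*Proof.* Choose $\beta\in(\alpha,\alpha^*)$, $\nu=q$, and a plan from Lemma 2. Choose $\Gamma_0,\dots,\Gamma_{n-1}\in\mathbf R^{\ell\times q}$ such that the stack $O$ of the first $\nu$ of them has a left inverse $O^+$. This is possible for every $\ell\ge1$. In the observable case, take $\Gamma_s=F\Phi_s$.

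Number the steps of a frame by $s=0,\dots,n-1$. Let $\eta_i$ and $v^0$ be the estimate and the exosystem state at its start, and put $\bar\eta_i=\eta_i-v^0$. Within the frame the estimate is $\Phi_s\eta_i$. The informed followers send $\Gamma_sv^0$, and the uninformed ones send
$$\mu_i(s)=\Gamma_s\eta_i+w_i(s),\tag{12}$$
where the *payload* $w_i(s)$ is zero outside the slots of the plan. Since the rows of the Laplacian sum to zero,
$$\zeta(s)=(\mathcal L_1\otimes\Gamma_s)\bar\eta+(\mathcal L_1\otimes I)w(s).$$

Before the first slot, follower $i$ can compute
$$z_i=O^+\operatorname{col}\big(\zeta_i(0),\dots,\zeta_i(\nu-1)\big),\tag{13}$$
and these vectors satisfy $z=(\mathcal L_1\otimes I)\bar\eta$. Consequently $\zeta_i(s)-\Gamma_sz_i$ is the $i$-th block of $(\mathcal L_1\otimes I)w(s)$. Each slot thus performs one multiplication by $\mathcal L_1$.

For each direction $j$, set $\varrho_{ij}^1=V_j^Tz_i$. In the $m$-th slot of the $j$-th set, counted in time order, follower $i$ uses the payload $\varrho_{ij}^m$. It defines $\varrho_{ij}^{m+1}$ as the corresponding entry of $\zeta_i(s)-\Gamma_sz_i$. The spacing of the slots makes this causal. By induction,
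$$\operatorname{col}_i(\varrho_{ij}^m)=(\mathcal L_1^m\otimes V_j^T)\bar\eta.$$
Write $p_{n_j}(\lambda)=1+\sum_{m\ge1}c_{jm}\lambda^m$, and start the next frame from
$$\eta_i^+=\Phi_n\Big(\eta_i+\sum_{j=1}^qV_j\sum_{m=1}^{n_j}c_{jm}\varrho_{ij}^m\Big).\tag{14}$$
All other memory is then cleared.

If $Y(\lambda)=\sum_m\lambda^mY_m$, the error obeys
$$\bar\eta^+=\Big(\sum_m\mathcal L_1^m\otimes\Phi_nY_m\Big)\bar\eta.\tag{15}$$
Triangularizing $\mathcal L_1$ makes this matrix block triangular, with diagonal blocks $\Phi_nY(\lambda)$, $\lambda\in K$. By (10), its spectral radius is at most $e^{-\beta nh}<e^{-\alpha nh}$. This proves (5). The payloads are linear in $\bar\eta$ and decay with the same exponent. ∎

**Remark 4.** Differentiability cannot be dropped from Theorem 1. Suppose that there is one uninformed follower, with an unknown weight $\lambda$. A nonzero payload $w$ returns $\lambda w$, so a division identifies $\lambda$ and removes the error in finite time. Protocols that distinguish individual neighbors are also outside the class (4).

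We now return to the subsystems (1).

*Assumption 2:* The pairs $(A_i,B_i)$ are stabilizable, $(S,F)$ is detectable, and the regulator equations $X_iS=A_iX_i+B_iU_i+E_i$, $0=C_iX_i+D_i$ have solutions.

An informed follower runs $\dot{\hat v}_i=S\hat v_i+L(F\hat v_i-y_v)$, with $S+LF$ Hurwitz, and uses $\hat v_i$ in place of $v$ in its messages. An uninformed follower sets $\hat v_i(t)=e^{S(t-kh)}\xi_i(k)$ on $[kh,(k+1)h)$. As in [1], [2], the control law is
$$u_i=K_ix_i+(U_i-K_iX_i)\hat v_i,\tag{16}$$
where $A_i+B_iK_i$ is Hurwitz.

**Theorem 3.** *Suppose that Assumptions 1 and 2 and condition (8) hold. For every graph in $\mathfrak G$ and all initial conditions, the controller (16) with the observer of Theorem 2 makes $\hat v_i-v$, $x_i-X_iv$, and $e_i$ converge exponentially to zero.*

*Proof.* The errors of the informed followers decay exponentially. By linearity, they enter the stable recursion (15) as an additive input. Hence every $\hat v_i-v$ decays exponentially. The variable $\tilde x_i=x_i-X_iv$ satisfies
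$$\dot{\tilde x}_i=(A_i+B_iK_i)\tilde x_i+B_i(U_i-K_iX_i)(\hat v_i-v),\qquad e_i=C_i\tilde x_i,$$
and the conclusion follows. ∎

### D. Time-Invariant Observers for Connected Spectra

The protocol of Theorem 2 needs a common frame counter. We next remove it in an important special case. The main step is a solvability criterion for the modified Riccati inequality that appears in [3], [17].

**Lemma 3.** *Let $A\in\mathbf R^{q\times q}$, $\Gamma\in\mathbf R^{\ell\times q}$, and $0<r<1$. Suppose that every nonzero $A$-invariant subspace $\mathcal V\subset\mathbf R^q$ satisfies*
$$|\det(A|_{\mathcal V})|\;r^{\dim\Gamma\mathcal V}<1.\tag{17}$$
*Then there is a real $J$ such that $A-(1-z)J\Gamma$ is Schur stable for all complex $z$ with $|z|\le r$.*

*Proof.* For $P\ge0$, let $Q_P$ be the orthogonal projector onto the range of $P^{1/2}\Gamma^T$. Put $X_P=P\Gamma^T(\Gamma P\Gamma^T)^\dagger$, so that $X_P\Gamma P^{1/2}=P^{1/2}Q_P$. Since $\Gamma P^{1/2}(I-Q_P)=0$, every matrix $X$ satisfies
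$$P^{1/2}(I-Q_P)P^{1/2}\le(I-X\Gamma)P(I-X\Gamma)^T,\tag{18}$$
with equality for $X=X_P$. Define
$$\Psi(P)=AP^{1/2}\big[r^2I+(1-r^2)(I-Q_P)\big]P^{1/2}A^T.$$

The map $\Psi$ is continuous on positive definite matrices. For $\varepsilon>0$, normalize $\Psi(P)+\varepsilon I$ to have trace one. This maps the compact convex set
$$\{P:\operatorname{tr}P=1,\ P\ge\varepsilon(\|A\|^2+q\varepsilon)^{-1}I\}$$
into itself. Brouwer's theorem gives $P_\varepsilon>0$ with $\Psi(P_\varepsilon)+\varepsilon I=\kappa_\varepsilon P_\varepsilon$.

Along a sequence $\varepsilon\to0$, we have $P_\varepsilon\to P\ne0$ and $\kappa_\varepsilon\to\kappa$. Apply (18) to $P_\varepsilon$ with the fixed matrix $X=X_P$ and pass to the limit. This gives $\kappa P\le\Psi(P)$.

Suppose that $\kappa\ge1$, and let $\mathcal V$ be the range of $P$. Then $\mathcal V\subset A\mathcal V$, so $A\mathcal V=\mathcal V$. The range of $Q_P$ lies in $\mathcal V$ and has dimension $\dim\Gamma\mathcal V$. Taking determinants on $\mathcal V$ in $P\le\Psi(P)$ yields
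$$1\le|\det(A|_{\mathcal V})|^2\,r^{2\dim\Gamma\mathcal V},$$
contrary to (17). Hence $\kappa_\varepsilon<1$ for some $\varepsilon$.

Now take $P=P_\varepsilon$ for this $\varepsilon$, and put $J=AX_P$ and $A_z=A-(1-z)J\Gamma$. For $|z|\le r$,
$$A_zPA_z^*=AP^{1/2}(I-Q_P+|z|^2Q_P)P^{1/2}A^T\le\Psi(P)<P.\qquad∎$$

**Theorem 4.** *Suppose that Assumption 1 holds, $d=1$, $K$ is connected, and $\Phi=e^{Sh}$ is cyclic, that is, has one Jordan block per eigenvalue. For each $0<\alpha<\alpha^*$, there is a linear time-invariant protocol of finite order with exponent $\alpha$.*

*Proof.* A cyclic matrix has finitely many invariant subspaces. A generic $\Gamma\in\mathbf R^{\ell\times q}$ therefore satisfies $\dim\Gamma\mathcal V=\min\{\ell,\dim\mathcal V\}$ for all of them. Put $A=e^{\alpha h}\Phi$ and $r=e^{-\gamma}$. If $\dim\mathcal V=j\ge1$, then (7) gives
$$\log|\det(A|_{\mathcal V})|\le h(\chi_j+j\alpha)<\gamma\min\{j,\ell\}.$$
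By Lemma 3 and rescaling, there is $J$ such that $\Phi-(1-z)J\Gamma$ has spectral radius less than $e^{-\alpha h}$ for $|z|\le r$.

Let $W(s)=\Gamma(sI-\Phi+J\Gamma)^{-1}J$. On $|s|\ge e^{-\alpha h}$, including infinity, $W$ is analytic and $\det(I-zW(s))\ne0$ for $|z|\le r$. By compactness, all its eigenvalues there lie in a disc $|t|\le r_1$ with $1<r_1<1/r$.

We transfer this disc to $K$ by a conformal map, as in gain margin theory [18]. Being connected and symmetric, $K$ contains a real point $\lambda_0>0$. Let $D'$ be the image of $D$ under $\lambda\mapsto(1-\lambda/\lambda_0)^{-1}$. It is a simply connected plane domain, symmetric about the real axis, that contains $0$ and $1$.

By conformal invariance of Green's functions, there is a conformal map $\psi$ of $\{|t|<1/r\}$ onto $D'$ with $\psi(0)=0$ and $\psi(1)=1$. By uniqueness, its Taylor coefficients are real. Truncating the series and normalizing at $t=1$ gives a real polynomial $\pi(t)=\sum_{m=1}^{m_0}c_mt^m$ that satisfies $\pi(1)=1$ and maps $\{|t|\le r_1\}$ into $D'$.

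The informed followers send $\Gamma v(kh)$. Each uninformed follower runs the cascade
$$\begin{aligned}\eta_{i1}^+&=(\Phi-J\Gamma)\eta_{i1}+J(\mu_i-\zeta_i/\lambda_0),\\ \eta_{im}^+&=(\Phi-J\Gamma)\eta_{im}+J\Gamma\eta_{i,m-1},\qquad 2\le m\le m_0,\\ \mu_i&=\Gamma\textstyle\sum_mc_m\eta_{im},\qquad\xi_i=\eta_{i1},\end{aligned}$$
with $\eta_{im}(0)=\xi_i(0)$. This protocol is diffusive because $\sum_mc_m=1$.

The block of the error dynamics belonging to an eigenvalue $\lambda\in K$ has characteristic polynomial
$$\det(sI-\Phi+J\Gamma)^{m_0}\,\det\big(I-(1-\lambda/\lambda_0)\,\pi(W(s))\big).$$
For $|s|\ge e^{-\alpha h}$, the eigenvalues of $\pi(W(s))$ lie in $D'$, whereas $(1-\lambda/\lambda_0)^{-1}$ does not. Neither factor vanishes there, which proves (5). ∎

**Remark 5.** For $\mathfrak D_r$ no cascade is needed. Under the conditions of Theorem 4, the static observer $\xi_i^+=\Phi\xi_i-J\zeta_i$, $\mu_i=\Gamma\xi_i$, reaches every exponent below $\alpha^*$. For $K=[a,b]$ and $d=1$, condition (8) reads
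$$\max\big\{e^{h\chi_1},\ e^{hH/\ell}\big\}<\frac{\sqrt b+\sqrt a}{\sqrt b-\sqrt a}.$$
Here $e^{h\chi_1}$ is the spectral radius of $\Phi$ and $e^{hH}$ is its Mahler measure. For $\ell=1$ this is the known gain margin threshold [4], [18]. Additional channels replace the Mahler measure by its $\ell$-th root, until the spectral radius becomes the limit.

## III. Distributed Observers for Nonlinear Exosystems

### A. Problem Formulation

Replace (2) by
$$\dot v=f(v),\qquad y_v=\varphi(v)\in\mathbf R^l,\qquad v(0)\in\Omega\subset\mathbf R^q.\tag{19}$$

*Assumption 3:* The maps $f$ and $\varphi$ are smooth, $f$ has a complete flow $\phi_t$, and $\Omega$ is nonempty, compact, and forward invariant.

Protocols are defined by (4), now with $\mathcal N_k(x,0,\dots,0)=\phi_{kh}(x)$. The estimate (5) is required uniformly for $v(0)\in\Omega$. Put
$$\chi_j=\lim_{t\to\infty}\frac1t\max_{v\in\Omega}\log\omega_j\big(D\phi_t(v)\big).\tag{20}$$
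The limit exists by subadditivity. Define $H$ and $\alpha^*$ from these numbers as in (6) and (7). The quantity $H$ is the maximal volume growth rate, which also appears in the theory of restoration entropy [11].

### B. Distributed Observer Design

A new difficulty is that the right plan now depends on $v$. Each follower must select it from its own estimate, and the selection need not be continuous. We switch the payloads off near the discontinuities and arrange that every trajectory meets them rarely. For this we use the shifted grids from the proof of Kolmogorov's superposition theorem (see [19]).

**Theorem 5.** *Suppose that Assumptions 1 and 3 hold.*

*(a) No protocol has an exponent larger than $\alpha^*$.*

*(b) For each $0<\alpha<\alpha^*$, there is a smooth periodic protocol of finite order with exponent $\alpha$.*

*(c) Suppose also that $\ell=l$ and that, for some $\nu$, the map $x\mapsto(\varphi(\phi_{sh}(x)))_{0\le s<\nu}$ has an injective Jacobian on $\Omega$. Then the informed followers in (b) need only broadcast $y_v(kh)$.*

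*In particular, local exponential stability with a common positive exponent is achievable if and only if (8) holds.*

*Proof.* For (a), linearize along each trajectory in $\Omega$ as in Theorem 1. The polynomials $Z_k$ now depend on $v(0)$ and satisfy $Z_k(0)=D\phi_{kh}(v(0))$. The degree bounds are unchanged, and (9) is uniform in $v(0)$. Apply Lemma 1(b) to the minors for all $k$ and all $v(0)\in\Omega$ together. By (20), this gives $\alpha\le\alpha^*$.

We prove (b) and (c) together. For (b), let $\nu=q$ and let $\Gamma_s$ be linear maps whose first $q$ members stack to an injective map. For (c), let $\Gamma_s=\varphi\circ\phi_{sh}$. Choose a smooth matrix function $O^+$ on $\mathbf R^q$ that, on $\Omega$, is a left inverse of the Jacobian of $(\Gamma_0,\dots,\Gamma_{\nu-1})$.

*Step 1: Local plans.* Fix $\alpha<\beta'<\beta<\alpha^*$. By (20), for large $n$, inequality (11) holds with $D\phi_{nh}(x)$ in place of $\Phi_n$, simultaneously for all $x\in\Omega$. The proof of Lemma 2 uses nothing else about $\Phi_n$. We can therefore fix $n$ and obtain, for each $x\in\Omega$, a plan whose polynomial $Y_x$ satisfies $\|D\phi_{nh}(x)Y_x(\lambda)\|\le e^{-\beta nh}$ on $K$.

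Since $\|Y_x\|\le b$ on $K$, uniform continuity gives $\rho>0$ such that
$$\|D\phi_{nh}(v)Y_x(\lambda)\|\le e^{-\beta'nh}\qquad(v,x\in\Omega,\ \|v-x\|\le\rho,\ \lambda\in K).\tag{21}$$
Only finitely many polynomials $p_m$ occur in these plans. Hence there is $b_1\ge1$ with
$$\|D\phi_{nh}(v)Y_x(\theta\lambda)\|\le b_1\qquad(v,x\in\Omega,\ 0\le\theta\le1,\ \lambda\in K).\tag{22}$$
Group the frames into *cycles* of $N_c>q$ frames, with $N_c$ so large that
$$\kappa:=b_1^q\,e^{-\beta'nh(N_c-q)}<e^{-\alpha nhN_c}.\tag{23}$$

*Step 2: Shifted grids.* Choose $\Delta>0$ so small that two points of $\Omega$ in a cube of side $\Delta$ stay within distance $\rho$ for $0\le t\le nhN_c$. For $\iota=0,\dots,N_c-1$, let grid $\iota$ be the cubic grid of side $\Delta$, shifted by $\iota\Delta/N_c$ in every coordinate.

Choose smooth functions $\theta_\iota:\mathbf R^q\to[0,1]$ that vanish near the faces of grid $\iota$ and equal one at distance at least $\Delta/(3N_c)$ from them. Parallel faces of different grids are at least $\Delta/N_c$ apart. Each coordinate of a point can therefore be close to a face of at most one grid. It follows that
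$$\text{for every }x,\quad\theta_\iota(x)=1\ \text{ for all but at most }q\text{ values of }\iota.\tag{24}$$
In each cube of grid $\iota$ that meets $\Omega$, pick a point $x\in\Omega$ and assign to the cube the plan of $\phi_{\iota nh}(x)$. Assign the plan with no slots to all other cubes.

*Step 3: The protocol.* At the start of frame $\iota$ of a cycle, follower $i$ computes $\tilde\eta_i=\phi_{-\iota nh}(\eta_i)$. It selects the plan of the cube of grid $\iota$ that contains $\tilde\eta_i$. It then runs (12)–(14) with three changes:

1. The terms $\Gamma_s\eta_i$, $\Phi_s\eta_i$, and $\Phi_n(\cdot)$ become $\Gamma_s(\eta_i)$, $\phi_{sh}(\eta_i)$, and $\phi_{nh}(\cdot)$.
2. The matrix $O^+$ becomes $O^+(\eta_i)$, and $\Gamma_sz_i$ becomes $D\Gamma_s(\eta_i)z_i$.
3. Every payload, and the double sum in (14), is multiplied by $\theta_\iota(\tilde\eta_i)$.

The informed followers send $\Gamma_s(v^0)$, which is the sampled output in case (c). All terms that depend on the plan vanish near the faces, so the protocol is smooth. It is also diffusive.

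*Step 4: Linearization.* Let $v_*\in\Omega$ be the exosystem state at the start of a cycle. On the solution with zero error, $\tilde\eta_i=v_*$ for all followers and all frames of that cycle. In frame $\iota$ they therefore share one plan, with polynomial $Y$, and one weight $\theta=\theta_\iota(v_*)$.

The payloads and corrections are linear in the signals $\zeta_i$, which vanish on this solution. The derivatives of their coefficients thus contribute nothing. The calculation leading to (15) applies to the linearization, with one factor $\theta$ for each power of $\mathcal L_1$. The frame is described by the matrix polynomial
$$D\phi_{nh}\big(\phi_{\iota nh}(v_*)\big)\,Y(\theta\lambda).$$
On $K$, its norm is bounded by (21) when $\theta=1$ and by (22) otherwise.

Let $Z(v_*,\lambda)=\sum_m\lambda^mZ^{(m)}(v_*)$ be the product of these polynomials over the cycle. By (23) and (24),
$$\|Z(v_*,\lambda)\|\le\kappa\qquad\text{on }\Omega\times K.$$

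*Step 5: Stability.* Fix a graph. The Jacobian of the error map over a cycle is $\sum_m\mathcal L_1^m\otimes Z^{(m)}(v_*)$. The degree and the coefficients $Z^{(m)}(v_*)$ are bounded on $\Omega$.

The matrix $\mathcal L_1$ is similar to matrices arbitrarily close to the diagonal matrix of its eigenvalues. Hence there are $\kappa'<e^{-\alpha nhN_c}$ and a norm, both independent of $v_*$, in which the Jacobian has norm at most $\kappa'$. By smoothness and compactness, all sufficiently small errors contract by the factor $e^{-\alpha nhN_c}$ in each cycle. Within a cycle they grow by at most a fixed factor. This proves (5). ∎

**Remark 6.** A master stability function [14] decides whether a given coupling synchronizes a network. Theorem 5 decides whether any sampled coupling of the class (4) does so throughout the graph family, with a common positive exponent. The result is local. The radius $\delta$ may be small and the constant $c$ large, particularly when $\alpha$ is close to $\alpha^*$.

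## IV. Numerical Example

Let $S=\operatorname{diag}(0.9,\,1,\,1.1)$, so that $H=3$ and $\chi_1=1.1$. Take $d=1$ and the family $\mathfrak U_{0.8}$, for which $K=[0.2,1.8]$ and $\gamma=\log2$. The table lists the admissible sampling periods, computed from the formulas above.

| Design | Condition | Supremum of $h$ |
|---|---|---|
| Static gain, condition of [3] | $3h<\log1.25$ | 0.074 |
| Best protocol with $\ell=1$ | $3h<\log2$ | 0.231 |
| Modes split between two independent scalar channels | $1.9h<\log2$ | 0.365 |
| Best protocol with $\ell=2$ | $3h<2\log2$ | 0.462 |
| Best protocol with any $\ell\ge3$ | $1.1h<\log2$ | 0.630 |

The third and fourth rows show that the modes must share the channels to reach the limit. By Theorem 4, a time-invariant observer can do this. With $\ell=2$, raising the latency to $d=2$ lowers the supremum to $0.315$. Keeping $d=1$ and allowing the directed family $\mathfrak D_{0.8}$ lowers it to $0.149$.

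## V. Conclusion

For identical, differentiable, diffusive protocols on graph families satisfying Assumption 1, we have found the exact rate and latency needed to estimate an exosystem with a common positive exponent. The exosystem enters through its volume growth rates, and the graph family through one value of a Green's function. The result is global for linear exosystems, where it yields cooperative output regulation, and local for nonlinear ones. Global convergence for nonlinear exosystems, and the limit of time-invariant protocols outside the conditions of Theorem 4, are not settled here.

## References

[1] Z. Li, M. Z. Q. Chen, and Z. Ding, "Fully distributed adaptive controllers for cooperative output regulation of heterogeneous linear multi-agent systems with directed graphs," arXiv:1411.7125, 2014.

[2] Y. Su and J. Huang, "Cooperative output regulation of linear multi-agent systems," *IEEE Trans. Autom. Control*, vol. 57, no. 4, 2012.

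[3] K. You and L. Xie, "Network topology and communication data rate for consensusability of discrete-time multi-agent systems," *IEEE Trans. Autom. Control*, vol. 56, no. 10, 2011.

[4] G. Gu, L. Marinovici, and F. L. Lewis, "Consensusability of discrete-time dynamic multiagent systems," *IEEE Trans. Autom. Control*, vol. 57, no. 8, 2012.

[5] K. Hengster-Movric, K. You, F. L. Lewis, and L. Xie, "Synchronization of discrete-time multi-agent systems on graphs using Riccati design," *Automatica*, vol. 49, no. 2, 2013.

[6] T. Qi, L. Qiu, and J. Chen, "MAS consensus and delay limits under delayed output feedback," *IEEE Trans. Autom. Control*, vol. 62, no. 9, 2017.

[7] G. Fattore, M. E. Valcher, R. Gao, and G.-H. Yang, "Distributed observer design for discrete-time LTI systems via Jordan canonical form," arXiv:2605.00210, 2026.

[8] R. Zhao, G. Yang, J. Fleming, and B. Chen, "Distributed state estimation for discrete-time LTI systems: The design trilemma and a novel framework," arXiv:2603.20144, 2026.

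[9] S. Tatikonda and S. Mitter, "Control under communication constraints," *IEEE Trans. Autom. Control*, vol. 49, no. 7, 2004.

[10] L. Qiu, G. Gu, and W. Chen, "Stabilization of networked multi-input systems with channel resource allocation," *IEEE Trans. Autom. Control*, vol. 58, no. 3, 2013.

[11] A. S. Matveev and A. Y. Pogromsky, "Observation of nonlinear systems via finite capacity channels, Part II: Restoration entropy," *Automatica*, vol. 103, 2019.

[12] T. A. Driscoll, K.-C. Toh, and L. N. Trefethen, "From potential theory to matrix iterations in six steps," *SIAM Review*, vol. 40, no. 3, 1998.

[13] E. Montijano, J. I. Montijano, and C. Sagüés, "Chebyshev polynomials in distributed consensus applications," *IEEE Trans. Signal Process.*, vol. 61, no. 3, 2013.

[14] L. M. Pecora and T. L. Carroll, "Master stability functions for synchronized coupled systems," *Phys. Rev. Lett.*, vol. 80, no. 10, 1998.

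[15] T. Ransford, *Potential Theory in the Complex Plane*. Cambridge University Press, 1995.

[16] R. McNaughton, "Scheduling with deadlines and loss functions," *Management Science*, vol. 6, no. 1, 1959.

[17] B. Sinopoli, L. Schenato, M. Franceschetti, K. Poolla, M. I. Jordan, and S. S. Sastry, "Kalman filtering with intermittent observations," *IEEE Trans. Autom. Control*, vol. 49, no. 9, 2004.

[18] P. P. Khargonekar and A. Tannenbaum, "Non-Euclidean metrics and the robust stabilization of systems with parameter uncertainty," *IEEE Trans. Autom. Control*, vol. 30, no. 10, 1985.

[19] P. A. Ostrand, "Dimension of metric spaces and Hilbert's problem 13," *Bull. Amer. Math. Soc.*, vol. 71, 1965.

[20] S. E. Tuna, "Conditions for synchronizability in arrays of coupled linear systems," arXiv:0811.3530, 2008.
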